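# Confident False Ancestor Relations in Exact Bayesian Learning with the Uniform Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ancestor relation in a Bayesian network is commonly reported as a causal discovery when its posterior probability is high. Chen, Meng and Tian (2015) computed these posteriors exactly under the uniform prior over DAGs, replacing the order-modular prior of earlier work. We show that the exact values can mislead on almost every pair of variables. For every $\varepsilon>0$ we construct networks on $n$ binary variables whose components are trees of a size depending only on $\varepsilon$. Take $n^\alpha$ independent records, for any fixed $1<\alpha<2$, and the BDeu score with equivalent sample size 1. With probability tending to 1 as $n\to\infty$, at least $(1-\varepsilon)\binom n2$ false ancestor relations have posterior at least $1-\varepsilon$. On the same data, the average order-modular posterior tends to 0, and thresholding the edge posteriors gives almost every node its true ancestors. For these networks the false discoveries drop to $o(n^2)$ when $\alpha>2$. The lower bound extends to $s\rightsquigarrow p\rightsquigarrow t$ relations.

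## 1 INTRODUCTION

In a causal Bayesian network, a directed path from $s$ to $t$ means that $s$ can influence $t$. Data rarely single out one directed acyclic graph (DAG), so it is usual to average over DAGs and report the features with high posterior probability (Friedman and Koller, 2003).

Parviainen and Koivisto (2011) computed the posteriors of ancestor relations exactly under order-modular priors, which favor DAGs with many topological orders. Chen, Meng and Tian (2015) removed this bias. Their algorithm admits the uniform prior, takes $O(n^25^{n-1})$ time, and extends to paths from $s$ to $t$ via $p$. Pensar et al. (2020) reduced the time for ancestor relations to $O(n3^n)$.

Chen et al. also made three empirical observations. The order-based posteriors were often smaller than theirs. On protein signaling data, many relations with posterior above 0.95 were absent from the accepted model. On those data, the same relations could be read off the edges with posterior above 1/2, and they left open how general this agreement is.

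In this paper we prove a limit that no better algorithm can remove, because it concerns the posteriors themselves. We use binary variables and the BDeu score with equivalent sample size 1. We construct networks with components of bounded size for which the following hold with probability tending to 1, given $n^\alpha$ records with $1<\alpha<2$ fixed.

- Under the uniform prior, a $1-\varepsilon$ fraction of all pairs receive a false ancestor relation with posterior at least $1-\varepsilon$. The same holds for triples and $s\rightsquigarrow p\rightsquigarrow t$ relations (Theorems 1 and 2).
- Under the order-modular prior, the average ancestor posterior tends to 0 (Theorem 4).
- Under the uniform prior, the edges with posterior above 1/2 give all but $o(n)$ nodes exactly their true ancestors (Theorem 5).

Thus the gap between the two priors can be almost 1 for almost every pair, with the biased prior giving the right answer. The agreement with edge thresholding can fail just as completely. The exponent 2 is sharp for our networks (Theorem 3). Their components are very large when $\varepsilon$ is small, but three-node components already keep the average posterior of false relations away from zero (Theorem 6).

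## 2 PRELIMINARIES

Let $V=\{1,\dots,n\}$ index binary variables $x_v$. The data $D$ consist of $m=\lceil n^\alpha\rceil$ independent records from a distribution $\Pr$, where $\alpha>1$ is fixed. A parent set $S$ of $v$ splits the records into *cells* according to the value of $x_S$. The BDeu score $score_v(S)$ (Heckerman et al., 1995) is the product over the cells of

$$Q=\frac{\mathrm B(M_0+\beta,\,M_1+\beta)}{\mathrm B(\beta,\beta)},\qquad \beta=2^{-|S|-1}. \tag{1}$$

Here $\mathrm B$ is the beta function, and $M_0,M_1$ count the zeros and ones of $x_v$ in the cell. For a cell of size $M$, $Q$ is a distribution on $\{0,1\}^M$ whose first coordinate is a fair coin. Under the uniform prior over all DAGs,

$$P(G|D)\propto\prod_{v}score_v(Pa_v^G).$$

We write $s\rightsquigarrow t$ if $s\ne t$ and $G$ has a directed path from $s$ to $t$. For $S\subseteq V$, let $U(S)$ consist of the nodes outside $S$ that have no ancestor in $S$. It does not depend on the parent sets of nodes in $S$.

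The *greedy order* of a DAG repeatedly lists the smallest unlisted node whose parents are all listed. Its restriction to $U(S)$ is the greedy order of the induced subgraph $G[U(S)]$.

All limits are as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$ over the data. The positive constants $c,C$ may depend on any fixed parameter. We use three standard facts.

**(F1)** If $f$ is a convex $L$-Lipschitz function of independent $[0,1]$-valued variables, then $\Pr(|f-\operatorname{median}f|>x)\le4e^{-x^2/(4L^2)}$ (Talagrand, 1995).

**(F2)** Let $z$ have variance 1 and be a sum of $m$ independent centered terms bounded by $Cm^{-1/2}$. Then $\Pr(|z|>x)$ is $1+o(1)$ times the corresponding standard normal probability, uniformly for $0\le x\le m^{1/7}$ (Petrov, 1975, Ch. VIII).

**(F3)** An $N\times m$ matrix with independent, centered, uniformly bounded entries has operator norm $O(\sqrt N+\sqrt m)$ with probability tending to 1 (Vershynin, 2018, Thm. 4.4.5).

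## 3 PREVIOUS APPROACHES

The order-based approach draws a linear order $\prec$ uniformly, and then a uniform DAG consistent with it. Its posterior is

$$P_\prec(G|D)\propto \operatorname{ext}(G)\,P(G|D),$$

where $\operatorname{ext}(G)$ counts the topological orders of $G$. Besides the exact algorithms above, several sampling methods were designed to remove this factor (Eaton and Murphy, 2007; Ellis and Wong, 2008). The edge-based approach computes the edge posteriors (Tian and He, 2009), keeps the edges above 1/2, and reports the paths of the resulting graph.

For fixed $n$ and growing $m$, the score is consistent (Chickering, 2002). When $n$ also grows, uniform model priors are known to admit spurious predictors because there are so many candidates (Chen and Chen, 2008; Scott and Berger, 2010). Eggeling et al. (2019) compared structure priors for Bayesian networks empirically.

Our spurious edges come from this familiar multiplicity effect. By itself it does not produce confident errors, since the posterior is spread over many candidates. We show that acyclicity arranges these individually improbable edges into almost certain paths. We know of no earlier sample-size lower bound of this kind for ancestor posteriors.

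Some related ideas come from models without data. Janson (2023) and Burghart (2026) study reachability when each node picks random earlier parents, and Section 5.2 is a crude version of Janson's branching comparison. Dovgal et al. (2020) estimate the probability that a sparse digraph is acyclic. Our use of the greedy order is in the spirit of the parking-function encoding of Priez (2015). Bounding marginal likelihoods by fractional moments is also standard (Walker and Hjort, 2001).

## 4 FALSE ANCESTOR RELATIONS UNDER THE UNIFORM PRIOR

### 4.1 Construction

A *block network* has $N$ components, called *blocks*, each with a fixed number $\ell$ of nodes. Thus $n=N\ell$. Block $b$ has $k_b\ge2$ *roots* $o_1,\dots,o_{k_b}$, where $2k_b-1\le\ell$. Its other nodes form a path $q_2\to q_3\to\cdots\to q_{\ell-k_b+1}$. The remaining edges are $o_1\to q_2$ and $o_j\to q_j$ for $2\le j\le k_b$.

We call $q_{k_b}$ the *hub*. The hub and its descendants form the *tail*, and the other $2k_b-2$ nodes form the *head*. Nodes are numbered block by block, each block in topological order. Let $H$ be the set of all head nodes, and put $h=|H|/n$ and $k=\max_bk_b$. The conditional probabilities are

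$$\Pr(x_v=1\mid x_{Pa_v})=\frac14+\frac1{50}\sum_{u\in Pa_v}\Big(x_u-\frac14\Big). \tag{2}$$

Every variable has mean 1/4, and the values in Eq. (2) lie in $[0.24,0.28]$. A node has at most one child, which changes its conditional odds by a factor between $6/7$ and $7/6$. Its odds given all other variables therefore lie in $[1/4,1/2]$. By averaging,

$$1/5\le\Pr(x_v=1\mid x_S)\le1/3\qquad\text{for all }S\subseteq V-\{v\}. \tag{3}$$

In a candidate DAG, a parent or an edge is *internal* if it stays within a block, and *external* otherwise. We will show that a typical posterior DAG gets almost every block right, but gives each root one external parent. Blocks with more roots then tend to come later, where they have more choices, and each hub reaches almost everything after it.

### 4.2 Bounds on the Local Scores

By Hoeffding's inequality, w.h.p. every joint value of every subset of the union of two blocks has a count within $2\sqrt{m\log n}$ of its mean. Call this event $\mathcal E$.

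Fix $\beta$, and suppose that a cell of size $M$ has a fraction $f$ of ones, bounded away from 0 and 1. Stirling's formula gives

$$Q=(\kappa_{\beta,f}+o(1))\,M^{-1/2}\big(f^f(1-f)^{1-f}\big)^M, \tag{4}$$

where $\kappa_{\beta,f}>0$ is continuous in $f$. For a set $I$ of internal parents of $v$, let $L_v(I)$ be the product of $\Pr(x_v\mid x_I)$ over the records. The last factor in Eq. (4) is a maximum likelihood, so on $\mathcal E$,

$$score_v(I)\ge c\,m^{-2^{|I|-1}}L_v(I). \tag{5}$$

For $|I|+e\ge1$, define

$$W_v(I,e)\equiv\sum_{|E|\ge e}score_v(I\cup E)/L_v(I),$$

where $E$ ranges over sets of external parents. Define $W_v(\emptyset,0)$ to be the single term $score_v(\emptyset)/L_v(\emptyset)$.

**Lemma 1** *For fixed $e\ge0$ and $1/\alpha<\theta<1$,*

$$\mathbb E\,W_v(I,e)^\theta=O\big(n^em^{-\theta2^{|I|+e-1}}\big).$$

*Proof.* Fix a parent set $I\cup E$ of size $j$ and condition on its data columns. Within a cell of size $M\ge1$, the values of $x_v$ are independent, with a common mean $\pi\in[1/5,1/3]$. Let $Q_\pi$ be their law. Each cell contributes a factor $\phi=\sum Q^\theta Q_\pi^{1-\theta}$ to the $\theta$-th moment, the sum being over $\{0,1\}^M$. We claim that, uniformly in $\beta\le1/2$,

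$$\phi\le\min\{1-c,\ CM^{-\theta/2}\}. \tag{6}$$

Grouping sequences by their first symbol and applying Hölder's inequality gives $\phi\le2^{-\theta}(\pi^{1-\theta}+(1-\pi)^{1-\theta})\le1-c$.

For the second bound, sequences with $\min(M_0,M_1)<M/10$ contribute at most $(2e^{-M/50})^{1-\theta}$, again by Hölder's inequality. The other sequences satisfy

$$Q\le\mathrm B(M_0,M_1)\le CM^{-1/2}e^{\Delta}Q_\pi,\qquad\Delta=M\cdot\mathrm{KL}(f\|\pi).$$

Chernoff's bound gives $\Pr(\Delta>x)\le2e^{-x}$, so $\mathbb Ee^{\theta\Delta}=O(1)$. This proves Eq. (6).

By Eq. (3), each cell has probability between $5^{-j}$ and $(4/5)^j$. There are two cases.

**Case 1: $5^j\le\sqrt m$.** Except with probability $2^je^{-\sqrt m/8}$, all $2^j$ cells have size at least $m5^{-j}/2$. For fixed $j$ the moment is therefore $O(m^{-\theta2^{j-1}})$. For large $n$ and all $j$ in this case, it is at most $n^{-2^j/4}+2^je^{-\sqrt m/8}$.

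**Case 2: $5^j>\sqrt m$.** Put $d=\lceil j\log^2n\rceil\le m/2$. If at most $d$ cells are occupied, then at least $m/2$ records fall in a previously occupied cell. This has probability at most $2^m(d(4/5)^j)^{m/2}\le2^{-m}$. The moment is therefore at most $(1-c)^d+2^{-m}$.

Now use $(\sum y_i)^\theta\le\sum y_i^\theta$. There are at most $\min(n^{j-|I|},2^n)$ sets of each size. Sizes above a large enough constant contribute less than any prescribed inverse power of $n$. For the other sizes $j\ge1$, the bound $n^{j-|I|}m^{-\theta2^{j-1}}$ decreases with $j$, because $\theta\alpha>1$. So the first term dominates. □

Fix $e$ and $\delta>0$, and take $\theta$ close to 1. Markov's inequality shows that w.h.p., for all $I$,

$$W_v(I,e)\le m^{-2^{|I|+e-1}}\cdot\begin{cases}n^{e+\delta}&\text{for all but }n^{1-\delta/4}\text{ nodes }v,\\ n^{2e+4}&\text{for all nodes }v.\end{cases} \tag{7}$$

Removing external parents preserves acyclicity. Conditioning on all other edges therefore gives

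$$P(v\text{ has at least }e\text{ external parents}\mid D)\le\max_I\frac{W_v(I,e)L_v(I)}{score_v(I)}\quad(e\ge1). \tag{8}$$

Call a DAG *sparse* if each node has at most five external parents. By Eqs. (5), (7) and (8), the sparse DAGs have posterior probability at least $1-1/n$. There are $\exp(O(n\log n))$ of them.

For the rest of Section 4, let $1<\alpha<2$. Let $\xi_u\in\mathbb R^m$ be the data column of $(x_u-1/4)/\sqrt{3/16}$, and put $z_{uv}=\langle\xi_u,\xi_v\rangle/\sqrt m$. For $u,v$ in different blocks, the empirical cell frequencies on $\mathcal E$ differ from a product distribution by $O(\sqrt{\log n/m})$. Hence $|z_{uv}|\le\log n$, and a second-order expansion shows that $m$ times the empirical mutual information is $z_{uv}^2/2+o(1)$. As all variables have the same mean, Eq. (4) gives one constant $\kappa>0$ such that, uniformly,

$$score_v(\{u\})/score_v(\emptyset)=(\kappa+o(1))\,m^{-1/2}e^{z_{uv}^2/2}.$$

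Define $z_0>0$ by $e^{z_0^2/2}=n/\log^4n$, and let $\Lambda=\sqrt{2/\pi}\,z_0n$. For a root $v$ and a node $u$ outside its block, set

$$\mu_v(u)\equiv\frac{\sqrt m}{\kappa\Lambda}\cdot\frac{score_v(\{u\})}{score_v(\emptyset)}=(1+o(1))\frac{e^{z_{uv}^2/2}}{\Lambda}. \tag{9}$$

Put $\mu_v(u)=0$ inside the block of $v$, and $\mu_v(T)=\sum_{u\in T}\mu_v(u)$.

A *configuration* of a block is a choice of parent sets for its nodes with no internal cycle. It is *canonical* if each non-root has exactly its true parents and each root $v$ has a single parent $u_v$, which is external.

The *weight* of a configuration is its score product divided by $(\kappa\Lambda/\sqrt m)^{k_b}$ times the score product of the true configuration. A canonical configuration thus has weight $\prod_v\mu_v(u_v)$. Let $R_b$ be the total weight of the other configurations of block $b$. If $\omega(G)$ is the product of the block weights and $Z$ is its sum over all DAGs, then $P(G|D)=\omega(G)/Z$.

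**Lemma 2** *W.h.p., $\sum_b\log(1+R_b)=o(n)$.*

*Proof.* Put $\gamma(0)=\alpha-1$ and $\gamma(i)=\alpha2^{i-1}$ for $i\ge1$. The *cost* of an internal DAG $J$, with parent sets $I_v$, is $\sum_v\gamma(|I_v|)$. Let $J^*$ be the true DAG of the block. Set $g=\min(\alpha-1,1-\alpha/2)$ and $\delta=g/(2\ell)$.

Suppose that the first bound of Eq. (7) holds throughout the block for $e\le2$. By Eq. (5), the configurations with internal DAG $J$ have total weight at most

$$Cn^{\,g/2+\mathrm{cost}(J^*)-\mathrm{cost}(J)}\prod_v\frac{L_v(I_v)}{L_v(I_v^*)}. \tag{10}$$

If the distribution of the block does not factorize along $J$, the last product is at most $e^{-cm}$ on $\mathcal E$. Otherwise it equals 1. We show that in this case every $J\ne J^*$ costs at least $g$ more than $J^*$.

Since $J^*$ is a tree, the conditional law of a parent and its child, given values of any other nodes, is a $2\times2$ matrix of determinant $\pm1/50$ up to positive row and column scalings. Similarly, suppose that two nodes have a common child, and condition on any values of other nodes that include value 1 for this child. Their law is then a scaling of the matrix in Eq. (2), whose determinant is $-1/50^2$. In both cases the two variables are dependent.

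Two nonadjacent nodes of $J$ are independent given the parents of the later one in a topological order. Hence $J$ contains the skeleton of $J^*$, and each of the $k_b-1$ true colliders keeps both its parents unless $J$ joins them. Moreover,

$$\gamma(i)\ge(\alpha-1)+i+(\alpha-1)[i\ge2],$$

with equality for $i\le2$ and slack greater than 1 for $i\ge3$. So $d\ge1$ additional edges increase the cost by at least $d-(\alpha-1)d\ge g$. If there are no additional edges, some tail edge is reversed. The first such edge gives the hub a third parent or another tail node a second parent, which increases the cost by at least $\alpha-1$.

It remains to consider noncanonical configurations with $J=J^*$. Here some root has no external parent, some root has at least two, or some non-root has at least one. By Eq. (7), each possibility reduces the bound (10) by a factor $O(n^{-g})$.

Thus $R_b=O(n^{-g/2})$ for all but $O(n^{1-\delta/4})$ blocks. The second bound of Eq. (7) gives $R_b\le n^{O(1)}$ for the rest. □

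### 4.3 Spread of the External Parents

The weights $\mu_v(u)$ are heavy-tailed. We next show that they nevertheless measure the sets we need almost uniformly. A *system* assigns a set $T_v\subseteq V$ to each root $v$.

**Lemma 3** *Fix, independently of the data, a collection of $\exp(O(n\log n))$ systems, and integers $b/2\le j_b<b$ for $b\ge2$. There is $\eta\to0$, with $\eta\ge1/n$, such that w.h.p.:*

*(a) $\sum_v\log\max(1,\mu_v(V))\le\eta n$.*

*(b) For each system in the collection, all but $\eta n$ roots satisfy $\big|\mu_v(T_v)-|T_v|/n\big|\le\eta$.*

*(c) If $T_v$ is the union of the first $j_b$ blocks for each root $v$ of a block $b\ge2$, then the product of $\mu_v(T_v)$ over these roots is at least $e^{-\eta n}\prod_{b\ge2}(j_b/N)^{k_b}$.*

*Proof.* Let $\psi(z)=e^{z^2/4}$ for $|z|\le z_0$, and extend $\psi$ along its tangents. It is convex and positive, has Lipschitz constant $O(\sqrt n/\log^{3/2}n)$, and satisfies $\psi(z)^2\le e^{z^2/2}$.

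Let $\Gamma$ be a union of blocks, and condition on the columns outside $\Gamma$. We may assume that their counts are as in $\mathcal E$ and that the matrix of these columns $\xi_u/\sqrt m$ has norm $O(1)$. Indeed, (F3) gives this bound w.h.p. for the whole data matrix, which splits into $\ell$ matrices with independent entries.

For a root $v\in\Gamma$ and $u\notin\Gamma$, the variable $z_{uv}$ now has variance $1+O(\sqrt{\log n/m})$. By (F2), its tails are asymptotically normal up to $\log n$. Beyond that point they are at most $2e^{-cx^2}$ by Hoeffding's inequality. Consequently,

$$\mathbb E\psi(z_{uv})^2=1+\int_0^\infty(\psi^2)'(x)\Pr(|z_{uv}|>x)\,dx=(1+o(1))\Lambda/n,$$

since the part of the integral up to $z_0$ is asymptotic to $\sqrt{2/\pi}\,z_0$ and the rest is $o(1)$.

For a fixed set $T$, let $F=\sum_{u\in T-\Gamma}\psi(z_{uv})^2$. Then $\sqrt F$ is a convex function of column $v$, with Lipschitz constant $O(\sqrt n/\log^{3/2}n)$. By (F1), $\sqrt F=\sqrt{\mathbb EF}+O(\sqrt{n/\log n})$ except with probability $e^{-c\log^2n}$. Outside this event,

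$$F/\Lambda=(1+o(1))\,|T-\Gamma|/n+O(\log^{-3/4}n). \tag{11}$$

(a) Take $T=V$ and let $\Gamma$ be the block of $v$. W.h.p., $F=(1+o(1))\Lambda$ for every root. On $\mathcal E$ we have $\mu_v(V)\le(1+o(1))(F+F')/\Lambda$, where $F'$ sums $e^{z_{uv}^2/2}$ over the nodes with $z_0<|z_{uv}|\le\log n$. Subadditivity of $\log(1+x)$ and integration by parts give

$$\mathbb E\log(1+F'/n)\le \frac C{z_0}+C\int_{z_0}^\infty\min(1,ne^{-x^2/2})\,dx=o(1).$$

Markov's inequality proves (a).

(b) Add the complementary systems and the system of (c) to the collection. Split the blocks into $\lceil\log^{1/4}n\rceil$ nearly equal groups $\Gamma$. Given the columns outside a group, the failures of Eq. (11) at its roots are independent. For one system, $n/\sqrt{\log n}$ failures in a group have probability at most $2^n\exp(-cn\log^{3/2}n)$.

A union bound shows that, in every system, all but $O(n/\log^{1/4}n)$ roots satisfy

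$$\mu_v(T_v)\ge(1-o(1))\,|T_v|/n-O(\log^{-1/4}n). \tag{12}$$

By (a), all but $o(n)$ roots have $\mu_v(V)\le1+o(1)$. Applying Eq. (12) to the complements gives the upper bound.

(c) All but $O(n/\log^{1/8}n)$ of these roots satisfy both Eq. (12) and $|T_v|\ge n/\log^{1/8}n$. For them, $\mu_v(T_v)\ge(1-o(1))|T_v|/n$. For the others, Eq. (9) gives $\mu_v(T_v)\ge c|T_v|/(n\sqrt{\log n})$. The total loss is a factor $e^{-o(n)}$. □

We call a root *exceptional* for a system if it violates the inequality in (b). Every system to which we apply (b) has a description of $O(n\log n)$ bits, such as a sparse DAG or a linear order, so one collection contains them all. From now on we fix data for which the preceding conclusions hold. Probabilities and expectations refer to the posterior.

Let $X$ count the noncanonical blocks. Let $Y$ count the external edges from head nodes into canonical blocks.

**Lemma 4** *We have*

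$$\log Z\ge\sum_bk_b\log(b/N)-o(N)\ge-kN-o(N). \tag{13}$$

*Under both priors, $X=o(N)$ with probability $1-o(1)$. Under the uniform prior, if $\rho>0$ is fixed and $h\le e^{-3k/\rho}$, then $Y\le\rho N$ with probability $1-o(1)$.*

*Proof.* Give block 1 its true configuration, which has weight $n^{-O(1)}$. Make every other block canonical, with parents in earlier blocks. All these graphs are acyclic, so Lemma 3(c) with $j_b=b-1$ gives Eq. (13).

For the order-modular prior, let $j_b$ instead be the largest power of 2 below $b$. The resulting DAGs have total weight at least $e^{-CN}$. Their blocks form layers of sizes $N_i=1,1,2,4,\dots$, the last possibly incomplete. Within a layer we may list the first nodes of all blocks in any order, then the second nodes, and so on. Hence

$$\operatorname{ext}(G)\ge\prod_i(N_i!)^\ell\ge e^{-CN}n!.$$

Every DAG has $\operatorname{ext}(G)\le n!$. So under either prior, the probability of an event is at most $e^{CN}$ times its weight.

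For constants $A,A'\ge1$, dropping acyclicity gives

$$\sum_G\omega(G)A^XA'^Y\le\prod_b(1+AR_b)\prod_v\max(1,\mu_v(V))\big(1+A'\min(1,\mu_v(H))\big).$$

By Lemmas 2 and 3, this is at most $\exp(A'hkN+o(N))$. Taking $A'=1$ and $A$ arbitrarily large proves the claim about $X$. Taking $A=1$ and $A'=e^{3k/\rho}$, Eq. (13) gives $P(Y>\rho N|D)\le e^{-kN+o(N)}$. □

### 4.4 The Lower Bound

We now choose the parameters. Fix an integer $r\ge16$, put $K=r^8$, and let $N$ be a multiple of $r$. Divide the blocks into $r$ consecutive groups of equal size, called *types*. A block of type $i$ has $iK$ roots, so $k=rK$. Let $\ell$ be a multiple of $K$ with $\ell\ge2ke^{3kr^2}$. Then $h\le e^{-3kr^2}\le1/K$.

Call a block *clean* if it is canonical and no external edge leaves its head. A sparse DAG has at most $(5\ell+1)X+Y$ blocks that are not clean. By Lemma 4, with probability $1-o(1)$ this number is at most $2N/r^2$.

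Let $N\sigma_b$ be the rank of the hub of $b$ among all hubs in the greedy order. Let $y_b=|U(b)|/n$, identifying a block with its nodes. We use the following observation twice:

$(*)$ Each external parent of a canonical block $b$ lies in $H$, in a noncanonical block, or in a block $a$ with $\sigma_a<\sigma_b$.

**Lemma 5** *The expected number of clean blocks with $y_b\ge\sigma_b+2/r$ is at most $Ne^{-K/(2r)}+o(N)$.*

*Proof.* Condition on the configurations of the other blocks and on $b$ being clean. This determines $U(b)$ and $G[U(b)]$. Every node outside $b\cup U(b)$ is a descendant of the hub, and hence of every root of $b$. So the graph is acyclic exactly when all parents of these roots lie in $U(b)$. The parents are therefore independent, with laws proportional to $\mu_v$ on $U(b)$.

We may suppose that $y_b>2/r$. Let $T_b$ consist of $H$, the noncanonical blocks, and the blocks of the first $\lfloor(y_b-2/r)N\rfloor$ hubs in the greedy order of $G[U(b)]$, or of all its hubs if there are fewer. This set is determined by the conditioning.

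All hubs preceding that of $b$ lie in $U(b)$, and they form an initial segment of its hubs. By $(*)$, the event $\sigma_b\le y_b-2/r$ forces all the external parents into $T_b$.

When $X=o(N)$, we have $|T_b|/n\le y_b-1/r$. If no root of $b$ is exceptional for $T_b$ or $U(b)$, the event has conditional probability at most

$$\prod_v\frac{\mu_v(T_b)}{\mu_v(U(b))}\le\Big(\frac{y_b-1/r+\eta}{y_b-\eta}\Big)^K\le e^{-K/(2r)}.$$

In a sparse DAG, only $o(N)$ blocks have such an exceptional root. Summing over $b$ proves the lemma. □

It remains to determine the order of the hubs, and to pass from hubs to other nodes. An *inversion* is a pair of blocks $(a,b)$ in which $a$ has the smaller type but $\sigma_a>\sigma_b$. Let $\mathrm{Inv}$ be the number of inversions.

Call $S\subseteq V$ *coarse* if it meets each block in a final segment whose length is a multiple of $\ell/K$. Let $\mathcal T$ be a set of canonical blocks that receive no external edge from $S$. For $b\in\mathcal T$, let $n\lambda_b$ count the nodes of $S$ in blocks $a$ with $\sigma_a<\sigma_b$. For other $b$, put $\lambda_b=0$.

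**Lemma 6** *With probability $1-o(1)$, every coarse $S$ and every such $\mathcal T$ satisfy*

$$\frac{\mathrm{Inv}}{N^2}+\frac1{2N}\sum_b\lambda_b\le\frac5{r^3}. \tag{14}$$

*Proof.* Consider a DAG with $X=o(N)$ that violates Eq. (14). Let $T_b$ consist of $H$, the noncanonical blocks, and the blocks $a$ with $\lceil K\sigma_a\rceil\le\lceil K\sigma_b\rceil$. Remove $S$ from $T_b$ when $b\in\mathcal T$. By $(*)$, each canonical block $b$ has its external parents in $T_b$.

These sets are described by the rounded ranks, the set of canonical blocks, $\mathcal T$ and $S$. There are at most $(4K(K+1))^N$ descriptions. We bound the total weight of the graphs that have the given canonical blocks and obey the given sets $T_b$.

For a nonexceptional root of $b$,

$$\mu_v(T_b)\le\tau_b\equiv\sigma_b+3/K-\lambda_b,$$

and $\tau_b\ge3/K$. By Lemmas 2 and 3(a), the exceptional roots and noncanonical blocks cost only a factor $e^{o(N)}$. So the total weight is at most $\exp(\sum_bk_b\log\tau_b+o(N))$. Furthermore,

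$$\log\tau_b\le\log\sigma_b+\sqrt{3/(K\sigma_b)}-\lambda_b/2,\qquad\sum_b\sigma_b^{-1/2}\le2N.$$

For $0\le i<r$, sort the values $\sigma_b$ of the blocks of type greater than $i$. They are termwise at most the values $b/N$ of these blocks. The differences sum to $1/N$ times the number of inversions between types at most $i$ and types greater than $i$. The logarithm has slope at least 1 on $(0,1]$, so summing over $i$ gives

$$\sum_bk_b\log\sigma_b\le\sum_bk_b\log(b/N)-K\,\mathrm{Inv}/N.$$

Now divide by $Z$, using Eq. (13) and $K/r^3=r\sqrt K$. Each description accounts for probability at most $\exp(-(5-2\sqrt3)r\sqrt K\,N+o(N))$. The sum over all descriptions is $o(1)$. □

Call a block $b$ *good* if it is clean, has $y_b<\sigma_b+2/r$, and forms at most $N/r$ inversions with blocks of larger type. By Lemmas 4–6 and Markov's inequality, with probability at least $1-2/r$ we have $X=o(N)$, Eq. (14) holds, and at most $(2+1+5)N/r^2\le N/(2r)$ blocks are not good. Consider such a DAG.

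The hub of a good block $b$ has at least $(1-\sigma_b-2/r)n-\ell$ descendants outside $b$. Those in canonical blocks lie among the $(1-\sigma_b)n$ nodes whose blocks have larger rank. Allowing for inversions, the hub is an ancestor of all but $4n/r$ nodes of larger type.

Fix $i<r$. Let $\mathcal T$ be the good blocks of type $i+1$, so that $|\mathcal T|\ge N/(2r)$. Let $S$ be the largest coarse set within type $i$ that sends no edge to $\mathcal T$. By Eq. (14),

$$|S||\mathcal T|\le n\sum_b\lambda_b+\ell\,\mathrm{Inv}\le10nN/r^3,$$

and hence $|S|\le20n/r^2$.

In a block of type $i$ not contained in $S$, the last $\ell/K$ nodes outside $S$ send an edge to $\mathcal T$. If the block is canonical, every earlier tail node $s$ is therefore an ancestor of a good hub of type $i+1$. Such an $s$ is an ancestor of all but $6n/r$ nodes $t>s$.

Over all types, the nodes not covered by this argument number at most $20n/r+n/K+hn+n/r+o(n)\le22n/r$. So the DAG misses at most $28n^2/r$ relations $s\rightsquigarrow t$ with $s<t$. Including the remaining probability $2/r$, we obtain

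$$\sum_{s<t}\big(1-P(s\rightsquigarrow t|D)\big)\le30n^2/r. \tag{15}$$

At most $30n^2/(r\varepsilon)$ terms exceed $\varepsilon$, and only $O(n)$ pairs share a block. Taking $r\ge400/\varepsilon^2$ proves our main result.

**Theorem 1** *For every $0<\varepsilon<1$ there is a sequence of block networks, with block size depending only on $\varepsilon$, such that the following holds for each fixed $1<\alpha<2$. Given $\lceil n^\alpha\rceil$ records, the score (1) and the uniform prior, w.h.p. at least $(1-\varepsilon)\binom n2$ pairs $(s,t)$ from different components satisfy $P(s\rightsquigarrow t|D)\ge1-\varepsilon$.*

These relations are false in every DAG that is Markov equivalent to the true one. The count is optimal up to the factor $1-\varepsilon$, because $s\rightsquigarrow t$ and $t\rightsquigarrow s$ cannot both have posterior above 1/2.

### 4.5 False $s\rightsquigarrow p\rightsquigarrow t$ Relations

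In a DAG, $s\rightsquigarrow p\rightsquigarrow t$ fails only if $s\rightsquigarrow p$ or $p\rightsquigarrow t$ fails. Each pair occurs in these roles in at most $n$ triples $s<p<t$. By Eq. (15), the failure probabilities of these triples sum to at most $30n^3/r$. The same choice of $r$ gives the following.

**Theorem 2** *In the setting of Theorem 1, w.h.p. at least $(1-\varepsilon)\binom n3$ triples from three different components satisfy $P(s\rightsquigarrow p\rightsquigarrow t|D)\ge1-\varepsilon$.*

## 5 COMPARISONS

### 5.1 Larger Samples

Eqs. (5)–(8) use only Eq. (3) and the independence and bounded size of the blocks. Let $\alpha>2$ and $0<\delta<\alpha/2-1$. These equations show that all but $o(n)$ nodes have an external parent with posterior probability $O(n^{1+\delta}m^{-1/2})=o(1)$. A block with no external parent has no ancestor outside itself. Thus the exponent 2 in Theorem 1 cannot be increased within this class.

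**Theorem 3** *Consider binary networks with components of bounded size that satisfy Eq. (3). For fixed $\alpha>2$ and the score (1), w.h.p. $\sum_{s,t}P(s\rightsquigarrow t|D)=o(n^2)$.*

### 5.2 Order-Based Posteriors

**Theorem 4** *For block networks of fixed block size, the score (1) and fixed $1<\alpha<2$, w.h.p. $\sum_{s,t}P_\prec(s\rightsquigarrow t|D)=o(n^2)$.*

*Proof.* Condition on the order, the set of noncanonical blocks and their configurations. By Lemma 4 we may assume $X=o(N)$. The roots $v$ of canonical blocks now choose their parents independently, in proportion to $\mu_v$ on their predecessors.

Let $\operatorname{pos}(u)$ be the number of predecessors of $u$ divided by $n$. Fix $x>0$, put $\rho=1-1/(4k)$, and choose $M$ with $\rho^M\le1/(4k)$. We use two systems: the predecessors of $v$, and those predecessors with position above $\rho\operatorname{pos}(v)$.

Let $B_0$ be the union of the noncanonical blocks and the blocks with a root exceptional for either system. Obtain $B_{j+1}$ from $B_j$ by adding the blocks with a root exceptional for the constant system $T_v=B_j$. For fixed $j$, Lemma 3 gives $|B_j|=o(n)$.

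Let $f_j(u)$ be the probability that some directed path ending at $u$, with all positions at least $x$, uses $j$ external edges or meets a noncanonical block. We claim that

$$f_j(u)\le2^{-j}(\operatorname{pos}(u)/x)^M+o(1)\qquad\text{uniformly for }u\notin B_j. \tag{16}$$

This is clear for $j=0$. For $u\notin B_{j+1}$, a path counted by $f_{j+1}(u)$ has a last external edge $w\to v$. Here $v$ is one of at most $k$ roots, and $x\le\operatorname{pos}(v)\le\operatorname{pos}(u)$.

The random parent $w$ of $v$ lies in $B_j$ with probability $o(1)$. Its position exceeds $\rho\operatorname{pos}(v)$ with probability at most $1/(4k)+o(1)$. Hence

$$\mathbb E\operatorname{pos}(w)^M\le\operatorname{pos}(v)^M/(2k)+o(1).$$

The choice made by $v$ is independent of all earlier choices, so $f_{j+1}(u)\le\sum_v\mathbb Ef_j(w)$. This proves Eq. (16).

If no path counted by $f_j(u)$ exists, then $u$ has at most $\ell k^j$ ancestors with position at least $x$. The expected number of ancestor pairs is therefore at most $(x+2^{-j}x^{-M}+o(1))n^2$. Take $x$ small and then $j$ large. □

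### 5.3 Ancestors Deduced from Edges

**Theorem 5** *In the setting of Theorem 4, let $\hat G$ consist of the edges with posterior above 1/2 under the uniform prior. W.h.p., all but $o(n)$ nodes have the same ancestors in $\hat G$ as in the true DAG.*

*Proof.* Given the other parent sets and that its block is canonical, a root $v$ chooses its parent in proportion to $\mu_v$ on $U(\{v\})$. Apply Lemma 3(b) to all systems of singletons. It shows that $\max_u\mu_v(u)\le2\eta$ for all but $\eta n$ roots.

In any DAG, at most $\sqrt\eta\,n+1$ nodes have $|U(\{v\})|<\sqrt\eta\,n$, since such nodes come early in every topological order. So in a sparse DAG, all but $o(n)$ roots have $\mu_v(U(\{v\}))\ge\sqrt\eta-\eta$. Together with $\mathbb EX=o(N)$, this gives

$$\sum_{v\text{ root}}\max_uP(u\to v|D)=o(n).$$

Hence all but $o(N)$ blocks are canonical with probability above 1/2 and have no edge of $\hat G$ entering a root. In such a block every node has its true parents in $\hat G$, and therefore its true ancestors. □

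### 5.4 Components with Three Nodes

**Theorem 6** *Let the true network consist of $n/3$ disjoint copies of $o_1\to q_2\leftarrow o_2$, with the probabilities (2). For the score (1) and fixed $1<\alpha<2$, w.h.p. the uniform-prior posteriors $P(s\rightsquigarrow t|D)$ of pairs from different components sum to at least $n^2/2500$.*

*Proof.* Let $T(S)$ consist of the first $\lfloor n/4\rfloor$ nodes in the greedy order of $G[U(S)]$, or of all its nodes if there are fewer. For a root $v$, let $v'$ be the other root of its block. Call $v$ *bad* if $|U(\{v\})|<29n/30$, or if it is exceptional for $U(\{v\})$, $T(\{v\})$ or $T(\{v,v'\})$. None of these sets depends on $Pa_v$.

Condition on the other parent sets and on the block being canonical. If $v$ is not bad, its parent lies in $T(\{v\})$ with probability at most $0.26$. The same bound holds for $T(\{v,v'\})$.

If $v\in T(\emptyset)$, its parent lies in $T(\{v\})$. If the hub lies in $T(\emptyset)$ and $v$ precedes $v'$, then the parent of $v$ lies in $T(\{v,v'\})$ and that of $v'$ lies in $T(\{v'\})$. The first of these two events does not depend on $Pa_{v'}$. So the probability that the block is canonical and both occur is at most

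$$P(v'\text{ bad})+0.26\,\big(0.26+P(v\text{ bad})\big).$$

Summing over all nodes, with $B$ the number of bad roots, gives

$$0.75N-1\le(2\cdot0.26+2\cdot0.26^2)N+2.26\,\mathbb EB+3\,\mathbb EX.$$

Thus $\mathbb EB\ge0.041N$ for large $n$. The expected number of exceptional roots is $o(N)$, and every other bad root has at least $n/30-3$ descendants outside its block. Finally, $0.041/90>1/2500$. □

## 6 SUMMARY

We have constructed forests on which exact BDeu posteriors under the uniform prior assert a false ancestor relation for almost every pair of variables, given $n^\alpha$ records with $1<\alpha<2$. The number of errors is essentially the largest possible, and the exponent 2 is sharp for the class considered. On the same data, both the order-based and the edge-based approach make only $o(n^2)$ confident false discoveries. A maximum indegree of at least 2 changes none of the proofs, since it removes only noncanonical configurations.

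The results are asymptotic. The block size in Theorem 1 is exponential in a power of $1/\varepsilon$, so we draw no conclusion about the eleven-variable protein data. We have not treated $\alpha\le1$ or $\alpha=2$. It would be useful to know which priors that respect Markov equivalence also control false ancestor relations with far fewer than $n^2$ records.
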